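# Almost Polynomial-Time Discrepancy Finding under Logconcave Distributions via Order Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $D$ be a logconcave distribution on $\mathbb R^d$, and let $D'$ be its conditioning on an unknown event of probability $\alpha$. We study the complexity of finding a direction along which the first $k$ moments of $D$ and $D'$ differ. This is the only superpolynomial step in the robust learner of Diakonikolas, Kane and Ma. Their solution searches a subspace exhaustively and takes time $2^{\log^{C}(1/\alpha)}$, with $C$ exponential in $k$.

For every fixed even $k$, we solve the problem in time $\mathrm{poly}(d)+2^{\widetilde O(\log(1/\alpha))}$. For strongly logconcave $D$, the second term drops to $2^{\widetilde O(\sqrt{\log(1/\alpha)})}=\alpha^{-o(1)}$.

We show that any exponent $C<2$ requires beating exhaustive search for the $2\to k$ norm of a matrix. Our method does so: it gives an approximation scheme for this norm in $n$ dimensions that runs in time $2^{\widetilde O(\sqrt n)}$. By contrast, under the Exponential Time Hypothesis, finding a *halfspace* that distinguishes two conditionings of $D$ takes time $2^{\log^{2-o(1)}(1/\alpha)}$.

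## 1 Introduction

Boosting, truncation and missing labels all replace a well-behaved distribution by one of its conditionings. Diakonikolas, Kane and Ma [DKM26] showed how to learn in this situation when the original distribution is logconcave. They repeatedly find a direction in which the conditioning has changed a low-degree moment, and they cut the space along it. This paper concerns the search for that direction.

**Moment Discrepancy Finding.** A distribution is *$1/2$-isotropic* if its mean has norm at most $1/2$ and its covariance lies between $I/2$ and $3I/2$. We say that $D'$ has *weight* $\alpha$ in $D$ if $D'\le D/\alpha$. Equivalently, $D'$ is $D$ conditioned on a possibly randomized event of probability $\alpha$. Throughout, $L=\ln(16/\alpha)$.

**Definition 1.1 (Discrepancy Finder, after [DKM26]).** Let $D$ be a $1/2$-isotropic logconcave distribution on $\mathbb R^d$, and let $D'$ have weight $\alpha$ in $D$. For a unit vector $v$, let

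$$\mathrm{disc}(v)=\max_{j\le k}\big|\mathbf E_{D'}[(v\cdot x)^j]-\mathbf E_{D}[(v\cdot x)^j]\big|,\qquad \mathrm{disc}^*=\max_{|v|=1}\mathrm{disc}(v).$$

A discrepancy finder receives $\alpha$, $\Delta\in(0,1)$ and samples from $D$ and $D'$. Whenever $\mathrm{disc}^*\ge\Delta$, with probability $99\%$ it outputs a unit vector $v$ with $\mathrm{disc}(v)\ge c_k\Delta$, where $c_k>0$ depends only on $k$.

The finder of [DKM26, Theorem 5.1] reduces the dimension to $(L/\Delta)^{2^{O(k)}}$ and then enumerates a net. For this reason, their learners for multi-index models have polynomial sample complexity but quasi-polynomial running time. The later Gaussian partitioning algorithm of [DIKM26] is also quasi-polynomial, with $L^{O(k)}$ in the exponent. This suggests the following question.

> *What power of $\log(1/\alpha)$ governs discrepancy finding? Must it grow with $k$, and is exhaustive search unavoidable?*

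**Example: Hypercontractive Norms.** For $A\in\mathbb R^{N\times n}$, let $\|A\|_{2\to k}=\max_{|v|=1}\|Av\|_k$. Computing this norm amounts to finding the direction in which a random row of $A$ has the largest $k$-th moment. The problem is closely tied to small-set expansion and quantum separability [BBH+12].

Known polynomial-time algorithms lose a power of $n$ [BGG+17, HT26]. For a constant factor, the net-based algorithms of [BBH+12, BH15] take time exponential in $n$ in the worst case, and we know of no earlier $2^{o(n)}$-time algorithm. For the related best separable state problem, time $2^{\widetilde O(\sqrt n)}$ is known [BKS17] (see [JWX26] for imperfect completeness). There, the error is measured against the spectral norm of a flattening of the tensor. For a moment tensor, that norm can exceed the optimum by a polynomial factor.

We will see that hypercontractive norms in dimension $n$ embed into discrepancy finding with $L=\widetilde O(\sqrt n)$. Thus a better dimension reduction, followed by enumeration, cannot be expected to go below $2^{L^2}$.

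### 1.1 Our Results

Throughout, $k\ge4$ is a fixed even integer, and implicit constants may depend on it.

#### 1.1.1 Algorithmic Results

**Theorem 1.2 (Almost Polynomial-Time Discrepancy Finder).** There is a discrepancy finder that draws $\mathrm{poly}(d,L,1/\Delta)$ samples from each of $D$ and $D'$ and runs in time

$$\mathrm{poly}(d)+\exp\big(L\cdot(\log(L)/\Delta)^{O(1)}\big).$$

If $D$ is strongly logconcave, the factor $L$ can be replaced by $\sqrt L$. When $\mathrm{disc}^*\ge\Delta$, the output in fact satisfies $\mathrm{disc}(v)\ge c_k\,\mathrm{disc}^*$.

Here *strongly logconcave* means that the density is $e^{-V}$ with $V(x)-|x|^2/2$ convex. The same optimization method gives our second result.

**Theorem 1.3 (Subexponential Approximation Scheme for $2\to k$ Norms).** There is a randomized algorithm that, given $A\in\mathbb R^{N\times n}$ and $\epsilon\in(0,1)$, runs in time $\mathrm{poly}(N)\exp\big(\sqrt n\,(\log(n)/\epsilon)^{O(1)}\big)$ and with probability $99\%$ outputs a unit vector $v$ with $\|Av\|_k\ge(1-\epsilon)\|A\|_{2\to k}$.

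**Discussion.** Theorem 1.2 can replace the finder in the proof of [DKM26, Theorem 2.8]. Their learners, including the $(1+c)\mathrm{opt}+\epsilon$ partial learner for functions of halfspaces, then run in time $\mathrm{poly}(d)\,2^{\widetilde O(\log(1/(\alpha\epsilon)))}$.

For strongly logconcave $D$ and constant $\Delta$, our finder runs in time $\mathrm{poly}(d)$ even when $\alpha=2^{-\log^{1.99}d}$. For general logconcave $D$, we fall short of polynomial time by a $\mathrm{poly}(\log\log(1/\alpha))$ factor in the exponent. We do not know whether this factor can be removed.

#### 1.1.2 Computational Limits

The first limit shows that a result like Theorem 1.3 is necessary for Theorem 1.2.

**Theorem 1.4 (Discrepancy Finding Captures $2\to k$ Norms).** Suppose that for each fixed $\Delta$ there is a discrepancy finder with running time $\mathrm{poly}(d)\,2^{O(L^\omega)}$. Then $\|A\|_{2\to k}$ can be approximated within a constant factor in time $\mathrm{poly}(N,n)\exp\big(O(\sqrt n\log(Nn))^\omega\big)$.

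The second limit concerns halfspaces in place of moments. In partial learning [DKM26], the marginal is $D$, but only an $\alpha$ fraction of the examples carry a label $\pm1$. Error is measured on those examples.

**Theorem 1.5 (Hardness of Proper Weak Partial Learning).** Assume the randomized Exponential Time Hypothesis, and fix $c>0$. Consider partial learning with weight $\alpha$ under the isotropic product Laplace distribution, given that some halfspace has error at most $0.27$. No algorithm running in time $\mathrm{poly}(d)\,2^{O(L^{2-c})}$ can find a halfspace with error at most $1/2-c$.

By the discussion above, an improper learner reaches error $0.28$ on these instances in time $\mathrm{poly}(d)\,2^{\widetilde O(L)}$. Hence proper and improper partial learning are separated.

| Result | Task | Distribution | Dependence on $L$ |
|---|---|---|---|
| [DKM26] | Moment discrepancy | Logconcave | $\exp(L^{2^{O(k)}})$ |
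| Theorem 1.2 | Moment discrepancy | Logconcave | $\exp(\widetilde O(L))$ |
| Theorem 1.2 | Moment discrepancy | Strongly logconcave | $\exp(\widetilde O(\sqrt L))$ |
| Theorem 1.5 | Proper weak partial learning | Product Laplace | at least $\exp(L^{2-o(1)})$ |

### 1.2 Technical Overview

**Guessing the Optimizer.** We want to maximize a $k$-tensor $T$ over the unit sphere of $\mathbb R^n$. In time $2^{\widetilde O(t)}$, we can guess $\widetilde O(t)$ bits about the optimizer $v$. We use two kinds of guesses.

- Following Khot and Naor [KN08], we can obtain a noisy copy $v+g/\sqrt t$, where $g$ is Gaussian.
- We can obtain the values at $v$ of many known quadratic polynomials $q$, each within $O(|\nabla q(v)|/\sqrt t)$. This uses Aaronson's idea of learning a quantum state from its mistakes [Aar05, ACH+18], applied to $t$ copies of $v$.

**Why $\sqrt n$ Bits Suffice.** A moment tensor with bounded directional moments has squared Frobenius norm at most $n^{k/2}$. One sees this by evaluating the tensor at the data points, a device also used in [HT26]. Contracting with a typical unit vector leaves $n^{k/2-1}$. Our guesses divide the squared error by $t$ for each of $k-2$ further slots. The result is $n^{k/2-1}/t^{k-2}$, which is small once $t\gg\sqrt n$.

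**Order Reduction.** Two things make this count rigorous. We decompose the space so that every vector is typical in the slots that matter. We also subtract the guessed value of each partial contraction before guessing the next one. This turns a tensor that distinguishes $v$ from a Gaussian $N(a,\rho)$ into a distinguishing tensor of lower order. Once the order is one or two, we update the Gaussian. After polylogarithmically many updates, a sample from it is nearly optimal.

**From Logconcave Distributions to Dimension $L^2$.** By the KLS theorem, a sample from $D'$ is a sample from $D$ moved by a vector of length $O(L)$. We show that the discrepancy tensors therefore satisfy the same Frobenius bounds as moment tensors in dimension $L^2$, up to logarithms. We never have to find a subspace of that dimension.

### 1.3 Organization

Section 2 states a general optimization theorem, which is proved in Section 3. Section 4 verifies its hypothesis for logconcave distributions. Section 5 proves Theorems 1.2 and 1.3, and Section 6 proves Theorems 1.4 and 1.5.

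## 2 Setup and Statement of the Main Result

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a random scalar, vector or tensor $W$, let $\|W\|_p=(\mathbf E|W|^p)^{1/p}$. The letters $g,g_1,g_2,\dots$ denote independent standard Gaussian vectors.

For a tensor $T$, we write $T[x_1,\dots,x_s]$ or $T[S]$ for its contraction with vectors or with a tensor, and $T(v)=T[v,\dots,v]$. The tensor $T\circ(M_1,\dots,M_m)$ is the form $T[M_1x_1,\dots,M_mx_m]$. Symmetrization is denoted by $\mathrm{Sym}$. We assume $n\ge2$ and count arithmetic operations on reals.

If $\|w\cdot X\|_k\le1$ for all unit $w$, the triangle inequality in $L_{k/2}$ gives

$$\|PX\|_k\le\sqrt{\operatorname{rank}P}\quad\text{for every orthogonal projection }P.\tag{1}$$

**Basics on Logconcave Distributions.** Call a logconcave random vector $Y$ *normalized* if $|\mathbf EY|\le1$ and $\mathrm{Cov}(Y)\preceq2I$.

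**Fact 2.1.** Let $Y$ be a logconcave random vector in $\mathbb R^n$.

(a) (KLS theorem [BKL26].) $\mathrm{Var}f(Y)\le O(\|\mathrm{Cov}(Y)\|)\,\mathbf E|\nabla f(Y)|^2$. Consequently [GM83], if $Y$ is normalized, then of any two sets at distance $r$, one has probability $O(e^{-\Omega(r)})$. If $Y$ is strongly logconcave, the classical bound is $O(e^{-\Omega(r^2)})$.

(b) ([CW01].) Let $W$ be the norm of a polynomial in $Y$ of degree $j$ with values in a normed space. Then $\|W\|_p\le O(p)^j\|W\|_2$ for $p\ge2$.

(c) (Stochastic localization [Eld13, KL25].) Suppose $Y$ is isotropic. Let $\mathbf E_s$ denote conditioning on $sY+W_s$, where $W$ is an independent Brownian motion. The conditional law is logconcave, and its covariance satisfies $\Sigma_s\preceq I/s$. There is a Brownian motion $B$ such that $d\,\mathbf E_sf(Y)=\mathrm{Cov}_s(f(Y),Y)\cdot dB_s$ for all polynomials $f$. For a universal $c>0$ and all $s\le c/\log^2n$, we have $\Pr[\|\Sigma_s\|\ge2]\le e^{-c/s}$.

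**Other Tools.** For an $m$-tensor $C$ and a partition $\mathcal J$ of its slots, let $\|C\|_{\mathcal J}$ be the maximum of $\langle C,\bigotimes_{J\in\mathcal J}T_J\rangle$, where $T_J$ is a tensor on the slots $J$ with $|T_J|\le1$.

**Fact 2.2 ([Lat06]).** For $q\ge2$, the norm $\|C[g_1,\dots,g_m]\|_q$ equals $\max_{\mathcal J}q^{|\mathcal J|/2}\|C\|_{\mathcal J}$ up to factors depending only on $m$.

A *density matrix* is a positive semidefinite matrix of trace one.

**Fact 2.3 (Matrix Multiplicative Weights [AK16]).** Let $A_1,A_2,\dots$ be symmetric $M\times M$ matrices with $\|A_i\|\le1$, and let $\eta\in(0,1)$. Let $\sigma_i$ be the density matrix proportional to $\exp(\frac\eta2\sum_{j<i}A_j)$. If a density matrix $\sigma^*$ satisfies $\langle A_i,\sigma^*-\sigma_i\rangle\ge\eta$ for all $i\le i_0$, then $i_0=O(\eta^{-2}\log M)$.

**Our Main Result.** Our optimization algorithm applies to the following families of tensors.

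**Definition 2.4 (Admissible Family).** For $0\le m\le k$, let $\mathcal K_m=-\mathcal K_m$ be a compact convex set of symmetric $m$-tensors on $\mathbb R^n$, with $\mathcal K_0\subseteq[-\Gamma,\Gamma]$. The family is *$(\tau,\Gamma)$-admissible*, where $\tau,\Gamma\ge1$, if every $C\in\mathcal K_m$ satisfies:

1. If $m\ge1$ and $|x|\le1$, then $C[x]\in\Gamma\mathcal K_{m-1}$.
2. If $m\ge3$ and $P$ is an orthogonal projection, then $|C\circ(P,P,I,\dots,I)|^2\le\Gamma\tau^{m-2}\operatorname{rank}P$.

**Theorem 2.5 (Optimization of Admissible Tensors).** Let $(\mathcal K_m)$ be $(\tau,\Gamma)$-admissible, and suppose that convex quadratics can be minimized over each $\mathcal K_m$ in time $N$. Given $T\in\mathcal K_r$ with $1\le r\le k$, and $\epsilon\in(0,1)$, one can find with probability $99.9\%$ a unit vector $x$ with

$$|T(x)|\ge\max_{|v|=1}|T(v)|-\epsilon$$

in time $N\exp\big(\tau(\Gamma\log(n)/\epsilon)^{O(1)}\big)$.

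## 3 Optimizing Admissible Tensors

Let $\ell=2\Gamma\log(2n)/\epsilon$, and call a quantity *moderate* if it is at most $\ell^{O(1)}$. Set $t=\lceil\tau\ell^{C_0}\rceil$ for a sufficiently large constant $C_0$. Apart from running times, no moderate bound below depends on $C_0$. We may assume $\tau\le n$, since otherwise we can afford to enumerate a net.

We say that an object can be *guessed at cost $s$* if some procedure running in time $2^s N\,\mathrm{poly}(n)$ produces it with probability at least $2^{-s}$. The procedure need not recognize success. Choosing among $M$ options costs $\log_2M$, and costs add under composition.

It suffices to guess a near-optimal vector at cost $t\ell^{O(1)}$. We then repeat the procedure and keep the best output.

### 3.1 Guessing the Values of Quadratic Polynomials

**Lemma 3.1.** Let $q_1,\dots,q_{N'}$ be known polynomials of degree at most two. Let $\delta$ be an unknown vector with $|\delta|\le2$ and $|q_j(\delta)|\le M$ for all $j$. For $0<\zeta\le M$, at cost $O(t\log n\log(2N'M/\zeta))$ we can guess numbers $\hat q_j$ such that

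$$|\hat q_j-q_j(\delta)|\le100|\nabla q_j(\delta)|/\sqrt t+\zeta\quad\text{for all }j.$$

*Proof.* Let $\hat\delta=(1,\delta)$ and $\Psi=(\hat\delta/|\hat\delta|)^{\otimes t}$. For each $j$ and each $c\in\zeta\mathbb Z\cap[-M,M]$, consider the question "is $q_j(\delta)>c$?". Call it *clear* if $|q_j(\delta)-c|>100|\nabla q_j(\delta)|/\sqrt t$.

Let $A$ be the symmetric matrix with $(1,x)^\top A(1,x)=q_j(x)-c$. Then

$$A\hat\delta=\big(q_j(\delta)-c-\tfrac12\delta\cdot\nabla q_j(\delta),\ \tfrac12\nabla q_j(\delta)\big).$$

Let $\bar A$ be the average of the $t$ operators that apply $A$ to one factor of $(\mathbb R^{n+1})^{\otimes t}$. The spectral measure of $\bar A$ at $\Psi$ is the law of an average of $t$ i.i.d. variables. Its mean is $(q_j(\delta)-c)/|\hat\delta|^2$, and its variance is at most

$$\frac{\big(|q_j(\delta)-c|+2|\nabla q_j(\delta)|\big)^2}{t|\hat\delta|^2}.$$

Let $\Pi_{j,c}$ project onto the positive spectrum of $\bar A$. Since $|\hat\delta|^2\le5$ and $t\ge100$, Chebyshev's inequality shows that for a clear question, $\Psi^\top\Pi_{j,c}\Psi$ is within $1/8$ of the correct $0/1$ answer.

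Maintain a density matrix $\sigma$ as in Fact 2.3, and answer "yes" when $\langle\Pi_{j,c},\sigma\rangle\ge1/2$. If a clear question is answered incorrectly, then $|\langle\Pi_{j,c},\Psi\Psi^\top-\sigma\rangle|\ge3/8$. We guess such a question and update with $\pm\Pi_{j,c}$, or we guess that none exists and stop. There are $O(t\log n)$ updates.

Finally, let $\hat q_j$ be the largest $c$ answered "yes", or $-M$ if there is none. ∎

### 3.2 Order Reduction

Fix an unknown vector $\delta$ with $|\delta|\le2$, and a known matrix $\rho\succeq0$ with $\operatorname{tr}\rho\le1$ and $\|\rho\|\le1/t$. In particular, $|\rho|^2\le1/t$. Define the Wick product

$$H(x_1,\dots,x_m)=\mathbf E\bigotimes_{s=1}^m\big(x_s+\mathrm i\rho^{1/2}g\big),\qquad H_m=H(\delta,\dots,\delta).$$

Thus $H_1=\delta$ and $H_2=\delta\delta^\top-\rho$. In general, $H_m$ is a signed sum of $O(1)$ tensor products of copies of $\delta$ and $\rho$. It is therefore a linear combination of products of unit vectors, with coefficients of total absolute value $O(1)$.

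A *test* of order $m$ is a tensor $B=C\circ(M_1,\dots,M_m)$, where $C$ is a known element of a moderate multiple of $\mathcal K_m$ and the $M_s$ are known matrices with $\|M_s\|\le1$. The test is *violated* if $|\langle B,H_m\rangle|\ge\ell^{-O(1)}$.

**Lemma 3.2 (Order Reduction).** Given a violated test of order $m\ge3$, we can guess a violated test of order between $1$ and $m-2$ at cost $t\ell^{O(1)}$.

The exponents hidden in "moderate" and "violated" grow when the lemma is applied. We apply it at most $k$ times in a row, so they remain constants.

*Proof.* **Step 1: Making all slots but one typical.** Let $C\in\lambda\mathcal K_m$. Let $U$ be a subspace with orthogonal projection $P$, and let $s\ne s'$ be slots. Apply condition 2 of Definition 2.4 to the projection onto $M_sU+M_{s'}U$. This shows that $B$, with $P$ applied in slots $s$ and $s'$, has squared norm at most $2\lambda^2\Gamma\tau^{m-2}\dim U$.

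Hence the quadratic form on $U$ given by

$$x\mapsto\sum_{s\ne s'}\big|B\text{ with }x\text{ in slot }s\text{ and }P\text{ applied in slot }s'\big|^2$$

has trace at most $2m^2\lambda^2\Gamma\tau^{m-2}\dim U$. It is therefore at most $4m^2\lambda^2\Gamma\tau^{m-2}|x|^2$ on a subspace of at least half the dimension of $U$.

Start with $U_1=\mathbb R^n$. Let $V_i\subseteq U_i$ be this subspace, and set $U_{i+1}=U_i\cap V_i^\perp$. This decomposes $\mathbb R^n$ into $O(\log n)$ orthogonal pieces. Accordingly, $B$ is a sum of $O(\log n)^m$ tests $B\circ(P_{V_{i_1}},\dots,P_{V_{i_m}})$, one of which is violated.

Guess this test, call it $B$, and reorder the slots so that $i_m$ is the largest index. For each $s<m$ we have $V_{i_m}\subseteq U_{i_s}$, and so

$$\big|B\text{ with }\delta\text{ in slot }s\big|^2\le\Gamma_1\tau^{m-2}\le\theta\,t^{m-2}.\tag{2}$$

Here $\Gamma_1\ge1$ is moderate and $\theta=\Gamma_1\tau/t\le\Gamma_1\ell^{-C_0}$.

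**Step 2: Cancelling the partial contractions.** For each $I\subseteq[m-1]$, we construct a test $C_I$ on the slots $[m]\setminus I$. Set $C_\emptyset=B$ and $C_{\{s\}}=0$. For vectors $(x_s)_{s\in I}$, define

$$F_I(x)=\sum_{J\subseteq I}C_J\big[H\big((x_s)_{s\in I\setminus J}\big)\big].$$

This is a tensor on the slots $[m]\setminus I$. We write $F_I(\delta)$ for its value when every $x_s$ equals $\delta$. Expanding the Wick product gives

$$F_I\big((\delta+y_s)_{s\in I}\big)=\sum_{J\subseteq I}F_{I\setminus J}(\delta)\big[(y_s)_{s\in J}\big].\tag{3}$$

We choose the $C_I$ in order of increasing $|I|$ so that

$$|F_I(\delta)|^2=O\big(\theta\,t^{m-1-|I|}\big)\quad\text{for all }I\ne\emptyset.\tag{4}$$

For $|I|=1$, this is (2). Let $|I|\ge2$. The function $G_I=F_I-C_I$ is already known, and our task is to guess $G_I(\delta)$.

Fix two slots $s_1,s_2\in I$, and let $I'=I\setminus\{s_1,s_2\}$. Suppose for now that we have $u_s=\delta+g_s/\sqrt t$ for each $s\in I'$. Let $q(x)$ be $G_I$ evaluated with $x$ in slots $s_1,s_2$ and with $u_s$ in the remaining slots. This is a known tensor-valued quadratic polynomial. By (3),

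$$q(\delta)-G_I(\delta)=\sum_{\emptyset\ne J\subseteq I'}t^{-|J|/2}F_{I\setminus J}(\delta)[g_J],$$

$$\nabla q(\delta)=\sum_{s\in\{s_1,s_2\}}\ \sum_{J\subseteq I'}t^{-|J|/2}F_{I\setminus(J\cup\{s\})}(\delta)[g_J],$$

where $g_J=(g_s)_{s\in J}$. Each $F$ on the right is indexed by a nonempty proper subset of $I$. Since $\mathbf E|F[g_J]|^2=|F|^2$, the induction hypothesis and Markov's inequality show that with probability at least $1/2$,

$$|q(\delta)-G_I(\delta)|^2+|\nabla q(\delta)|^2/t=O\big(\theta\,t^{m-1-|I|}\big).\tag{5}$$

The algorithm actually draws each $u_s$ from $N(0,I/t)$. The likelihood ratio of $N(\delta,I/t)$ to $N(0,I/t)$ has second moment at most $e^{4t}$. By Cauchy–Schwarz, (5) still holds with probability at least $e^{-4mt}/4$.

By induction, each earlier $C_J$ has the form $C'\circ(M_s)_{s\notin J}$ with $C'$ in a moderate multiple of $\mathcal K_{m-|J|}$. Condition 1 of Definition 2.4 then shows that $G_I(\delta)$ belongs to the convex set

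$$\mathcal C_I=\big\{C'\circ(M_s)_{s\notin I}:C'\in\lambda_{|I|}\mathcal K_{m-|I|}\big\}$$

for a known moderate $\lambda_{|I|}$. In particular, the entries of $G_I(\delta)$ are moderate, and those of $q(\delta)$ are at most $t^k$.

Apply Lemma 3.1 to the entries of $q$, with $\zeta^2=\theta/n^k$. By (5), this gives $\hat q$ with $|\hat q-G_I(\delta)|^2=O(\theta t^{m-1-|I|})$. Let $-C_I$ be the point of $\mathcal C_I$ nearest to $\hat q$. Projecting onto $\mathcal C_I$ does not increase the distance to $G_I(\delta)$, so (4) holds for $I$.

**Step 3: Extracting a test of lower order.** Gaussian integration by parts gives

$$H_{j+1}=H_j\otimes\delta-\sum_{s\le j}H_{j-1}\otimes\rho,$$

where in the $s$-th summand $\rho$ occupies slot $s$ and the last slot. Apply this to each $C_J$, with $m$ as the last slot, and sum over $J$:

$$\sum_{J\subseteq[m-1]}\langle C_J,H_{m-|J|}\rangle=F_{[m-1]}(\delta)\cdot\delta-\sum_{s<m}\big\langle F_{[m-1]\setminus\{s\}}(\delta),\rho\big\rangle.$$

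Since $m\ge3$, all index sets on the right are nonempty. By (4) and $|\rho|^2\le1/t$, the right side is $O(\sqrt\theta)$ in absolute value. For large $C_0$, this is at most half of $|\langle B,H_m\rangle|$.

On the left, the term $J=\emptyset$ is $\langle B,H_m\rangle$, and the singleton terms vanish. Hence some $C_J$ with $|J|\ge2$ is violated, and we guess which. ∎

### 3.3 Proof of Theorem 2.5

Let $v$ be a unit vector maximizing $|T(v)|$. Replacing $T$ by $-T$ if needed, assume $T(v)\ge0$. Note that $T(v)\le\Gamma^{k+1}$.

**Algorithm 1 (Fitting a Gaussian to the optimizer).** Start with $\sigma=I/n$ and $U_0=\{0\}$, and repeat:

1. Let $U$ be the span of $U_0$ and the eigenvectors of $\sigma$ with eigenvalue greater than $1/t$. Let $Q$ project onto $U^\perp$, and set $\rho=Q\sigma Q$.
2. Guess $a\in U$ with $|a|\le1$ and $|a-P_Uv|\le1/t$.
3. Guess which of the three cases below holds. Then update $\sigma$, enlarge $U_0$, or output $w/|w|$ for a sample $w\sim N(a,\rho)$.

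*Proof of Theorem 2.5.* Let $\delta=v-a$. Then $|\delta-Qv|\le1/t$, and $\delta,\rho$ satisfy the assumptions of Section 3.2. Let $\eta$ be a small constant multiple of $\epsilon/\Gamma^{k+1}$.

*Case 1: $\operatorname{tr}\rho>|Qv|^2+\eta$.* Then $\langle-Q,vv^\top-\sigma\rangle>\eta$. We update $\sigma$ with $-Q$ as in Fact 2.3.

*Case 2: $|T(v)-\mathbf ET(w)|>\epsilon/4$.* All nonconstant holomorphic moments of $\rho^{1/2}(g_1+\mathrm ig_2)$ vanish. Therefore $v^{\otimes r}=\mathbf E(w+\delta+\mathrm i\rho^{1/2}g)^{\otimes r}$, and

$$T(v)-\mathbf ET(w)=\sum_{m=1}^r\binom rm\big\langle\mathbf E\,T[w^{\otimes(r-m)}],\,H_m\big\rangle.$$

By condition 1, each $\mathbf E\,T[w^{\otimes(r-m)}]$ is a test, and one of them is violated. Repeated use of Lemma 3.2 gives a violated test $B$ of order one or two. Its operator norm is moderate.

- If $B$ is a matrix, then $|\langle QBQ,vv^\top-\sigma\rangle|\ge|\langle B,H_2\rangle|-3\|B\|/t\ge\ell^{-O(1)}$. We update $\sigma$ with the appropriate multiple of $\mathrm{Sym}(QBQ)$.
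- If $B$ is a vector, then $|QB\cdot v|\ge|B\cdot\delta|-|B|/t\ge\ell^{-O(1)}$. We add $QB$ to $U_0$. Since $QB\perp U_0$, this increases $|P_{U_0}v|^2$ by $\ell^{-O(1)}$.

*Case 3: Neither of the above.* The vector $a$ is orthogonal to the range of $\rho$. Hence $\mathbf E|w|^2\le1+\eta+2/t$ and $\mathrm{Var}|w|^2\le2/t$. It follows that $\mathbf E(|w|^r-1)_+=O(\eta+t^{-1/2})$, and so

$$\mathbf E|T(w/|w|)|\ge\mathbf ET(w)-\Gamma^{k+1}\,\mathbf E(|w|^r-1)_+\ge T(v)-\epsilon/2.$$

Since $|T(w/|w|)|\le T(v)$ always holds, the output is $\epsilon$-optimal with probability at least $1/2$.

By Fact 2.3 and the bound $|P_{U_0}v|\le1$, Case 3 is reached after a moderate number of rounds. Thus $\dim U\le t+\ell^{O(1)}$ throughout, and each round costs $t\ell^{O(1)}$. ∎

## 4 Admissible Families from Logconcave Distributions

Let $Y$ be a normalized logconcave random vector in $\mathbb R^n$. Let $\Lambda(v)=\log\mathbf Ee^{v\cdot Y}$, with cumulant tensors $\kappa_j=\nabla^j\Lambda(0)$. The *Appell tensors* $A_j(x)$ are the symmetric tensors defined by

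$$e^{v\cdot x-\Lambda(v)}=\sum_{j\ge0}\langle A_j(x),v^{\otimes j}\rangle/j!.$$

Given a random vector $X$, define

$$\mathcal K_m=\Big\{\sum_{j=0}^m\mathrm{Sym}\,\mathbf E[G_j\otimes A_j(X)]\ :\ \|G_j\|_{k/(k-m)}\le1\Big\},\tag{6}$$

where each $G_j$ is a function of $X$ with values in the symmetric tensors of order $m-j$. In this section, $\lesssim$ hides factors $O(\log n)^{O(1)}$. The main result of the section is the following.

**Theorem 4.1.** Suppose $X=Y+Z$, where $Z$ may depend on $Y$ and $\|Z\|_{2k^2}\le R$ for some $R\ge2$. Suppose also that $\|w\cdot X\|_k\le1$ for all unit $w$. Then the family (6) is $(R,\Gamma)$-admissible with $\Gamma\lesssim1$.

### 4.1 Useful Technical Facts

For $j\ge1$ and symmetric $B$, the generating function gives $\mathbf EA_j(Y)=0$ and $\nabla\langle B,A_j\rangle=jB[A_{j-1}]$. Iterating Fact 2.1(a), we get

$$\|\langle B,A_j(Y)\rangle\|_2=O(|B|).\tag{7}$$

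The generating function also gives

$$A_j(y+z)=\sum_{i=0}^j\binom ji\mathrm{Sym}\big(z^{\otimes i}\otimes A_{j-i}(y)\big),\tag{8}$$

$$A_j(x)[w]=(w\cdot x)A_{j-1}(x)-\sum_{i=0}^{j-1}\binom{j-1}{i}\mathrm{Sym}\big(\kappa_{i+1}[w]\otimes A_{j-1-i}(x)\big),\tag{9}$$

and $\kappa_{i+1}[w]=\mathbf E[(w\cdot Y)A_i(Y)]$. By (7), the last identity implies

$$|\kappa_{i+1}[w]|=O(|w|).\tag{10}$$

We next compare polynomials in $Y$ with Gaussian polynomials. The use of stochastic localization for such comparisons goes back to Eldan and Lehec [EL14]. The iteration over derivatives in Lemma 4.3 follows Adamczak and Wolff [AW15].

**Lemma 4.2.** Let $q\ge2$, and let $F(y)$ be a polynomial of degree at most $k$ with coefficients in a space $L_q(\Omega)$. Then

$$\mathbf E\|F(Y)-\mathbf EF(Y)\|_{L_q}^2\le O(q\log^2n)\,\mathbf E\big\||\nabla F(Y)|\big\|_{L_q}^2.$$

*Proof.* After an affine change of variables, we may assume that $Y$ is isotropic. Use the notation of Fact 2.1(c), and let $h_s=\mathrm{Cov}_s(F(Y),Y)$.

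The second derivative of $\|f\|_{L_q}^2$ in a direction $h$ is at most $2(q-1)\|f\|_{L_q}^{2-q}\int|f|^{q-2}h^2$. By Itô's formula and Hölder's inequality, the left side of the lemma is therefore at most $(q-1)\int_0^\infty\mathbf E\||h_s|\|_{L_q}^2\,ds$.

Apply Cauchy–Schwarz and Fact 2.1(a) to the conditional law. Pointwise on $\Omega$,

$$|h_s|^2\le\|\Sigma_s\|\,\mathrm{Var}_sF(Y)\le O(\|\Sigma_s\|^2)\,\mathbf E_s|\nabla F(Y)|^2.$$

Let $\Theta=\||\nabla F(Y)|\|_{L_q}^2$. Minkowski's inequality in $L_{q/2}$, Cauchy–Schwarz and Fact 2.1(b) give

$$\mathbf E\||h_s|\|_{L_q}^2\le O(1)\,\mathbf E\big[\|\Sigma_s\|^2\Theta\big]\le O(1)\big(\mathbf E\|\Sigma_s\|^4\big)^{1/2}\,\mathbf E\Theta.$$

By Fact 2.1(c), the factor $(\mathbf E\|\Sigma_s\|^4)^{1/2}$ is $O(1)$ for $s\le c/\log^2n$ and is always at most $s^{-2}$. Its integral is $O(\log^2n)$. ∎

For a tensor $C$, define the norm

$$[\![C]\!]=\max_{\mathcal J}R^{|\mathcal J|}\|C\|_{\mathcal J},$$

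with $[\![C]\!]=|C|$ for scalars. For every tensor $S$ of positive order, the definition gives

$$[\![C[S]]\!]\le[\![C]\!]\cdot|S|/R.\tag{11}$$

**Lemma 4.3.** Let $C$ be a symmetric tensor of order $m\le k$, and let $\Xi=\sum_{j\le m}[\![C[A_j(X)]]\!]$. Under the assumptions of Theorem 4.1, $\|\Xi\|_k\lesssim[\![C]\!]$.

*Proof.* Let $q=R^2$, and regard $F_j(y)=C[A_j(y),g_1,\dots,g_{m-j}]$ as an element of $L_q$ over the Gaussians. For a fresh Gaussian $g$,

$$\sqrt q\,\big\||\nabla F_j(y)|\big\|_{L_q}=O\big(\|\nabla F_j(y)\cdot g\|_{L_q}\big)=O\big(\|F_{j-1}(y)\|_{L_q}\big).$$

Since $\mathbf E_YF_j(Y)=0$ for $j\ge1$, Lemma 4.2 and induction give $\mathbf E\|F_j(Y)\|_{L_q}^2\lesssim\|F_0\|_{L_q}^2$. By Facts 2.2 and 2.1(b), the $L_{2k}$ norm of $[\![C[A_j(Y)]]\!]$ is $\lesssim[\![C]\!]$. Finally, (8) and (11) give

$$[\![C[A_j(X)]]\!]\le\sum_i\binom ji(|Z|/R)^i\,[\![C[A_{j-i}(Y)]]\!].$$

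The lemma follows from Cauchy–Schwarz. ∎

### 4.2 Proof of Theorem 4.1

**Contractions.** Clearly $\mathcal K_0=[-1,1]$. Contracting $\mathrm{Sym}(G_j\otimes A_j(X))$ with a unit vector $w$ places $w$ either in $G_j$ or in $A_j(X)$. By (9) and (10), the result again has the form in (6), with coefficients of norm $O(|G_j|(1+|w\cdot X|))$. By Hölder's inequality, these have norm $O(1)$ in $L_{k/(k-m+1)}$. This proves condition 1 of Definition 2.4.

**Frobenius Norms.** We show by induction on $m$ that every $C\in\mathcal K_m$ satisfies

$$|C|^2\lesssim R^m\quad\text{and}\quad[\![C]\!]\lesssim R^m.\tag{12}$$

The case $m=0$ is trivial. For $m\ge1$, pair $C$ with its own representation (6). By (11) and Lemma 4.3,

$$|C|^2=\sum_j\mathbf E\langle C,G_j\otimes A_j(X)\rangle\le\sum_j\mathbf E\big[|G_j|\,\Xi\big]\lesssim[\![C]\!].$$

A partition $\mathcal J$ with $s$ singletons has at most $(m+s)/2$ blocks. Moreover, $\|C\|_{\mathcal J}$ is at most the maximum of $|C[x_1,\dots,x_s]|$ over unit vectors. For $s\ge1$, this maximum is $\lesssim R^{(m-s)/2}$ by condition 1 and induction. Hence $[\![C]\!]\lesssim R^m+R^{m/2}|C|$. Together with $|C|^2\lesssim[\![C]\!]$, this proves (12).

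**Projections.** Let $m\ge3$, let $P$ have rank $p\ge1$, and set $C'=C\circ(P,P,I,\dots,I)$. If $p\ge R^2$, condition 2 follows from (12). Assume $p<R^2$, and call the first two slots *special*. We have

$$|C'|^2=\sum_j\mathbf E\big\langle C,\ \mathrm{Sym}(G_j\otimes A_j(X))\circ(P,P,I,\dots,I)\big\rangle.$$

Use (9) at most twice to move the special slots out of the Appell tensor. Since $C$ is symmetric, the remaining symmetrizations can be dropped. We obtain $O(1)$ terms, each a tensor product of:

- the tensor $G_j$;
- one Appell tensor with no special slot;
- at most two further factors, each equal to $X$ or to a cumulant, and each containing a special slot.

Contract the Appell tensor into $C$ first. This leaves a tensor whose norm $[\![\cdot]\!]$ is at most $\Xi$. We bound the effect of each other factor using (11). Let $e_1,\dots,e_p$ be an orthonormal basis of the range of $P$.

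- A factor $PX$ multiplies the norm by at most $|PX|/R$, and a factor $P\kappa_1$ by at most $1/R$.
- A projected cumulant of order at least two equals $\sum_{i\le p}e_i\otimes S_i$ with $|S_i|=O(1)$, by (10). It multiplies the norm by $O(p/R^2)$, which is also $O(\sqrt p/R)$.
- The factor $G_j$ multiplies the norm by at most $|G_j|$ if it has no special slot, and by at most $|G_j|/R$ if it has one. If it has two, its projection equals $\sum_{i\le p}e_i\otimes S_i$ with $\sum_i|S_i|\le\sqrt p\,|G_j|$, so the factor is at most $\sqrt p\,|G_j|/R^2$.

In every case, each special slot contributes $O((\sqrt p+|PX|)/R)$. Since $(k-m)+2+1\le k$, we may combine Hölder's inequality with (1), Lemma 4.3 and (12):

$$|C'|^2\le\frac{O(1)}{R^2}\sum_j\mathbf E\Big[|G_j|\big(\sqrt p+|PX|\big)^2\,\Xi\Big]\lesssim\frac p{R^2}[\![C]\!]\lesssim pR^{m-2}.$$

This is condition 2. ∎

## 5 Proofs of Theorems 1.2 and 1.3

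We begin with the simpler application.

*Proof of Theorem 1.3.* Let $Z$ be a uniformly random row of $A$, and let $\beta=\max_{|v|=1}\|v\cdot Z\|_k$. By (1), $\beta\le\|Z\|_k\le\sqrt n\,\beta$. By trying $O(\log n)$ scalings, we may therefore assume $1/2\le\beta\le1$. Let

$$\mathcal K_m=\big\{\mathbf E[c\,Z^{\otimes m}]:\|c\|_{k/(k-m)}\le1\big\}.$$

Condition 1 holds with $\Gamma=1$ by Hölder's inequality. In particular, $|C[x_1,\dots,x_m]|\le\prod_s|x_s|$ for $C\in\mathcal K_m$. Therefore, by (1),

$$|C\circ(P,P,I,\dots,I)|^2=\mathbf E\big[c\,C[PZ,PZ,Z,\dots,Z]\big]\le\mathbf E\big[|c||PZ|^2|Z|^{m-2}\big]\le n^{(m-2)/2}\operatorname{rank}P.$$

So the family is $(\sqrt n,1)$-admissible. Each $\mathcal K_m$ is a linear image of an $\ell_p$ ball in $\mathbb R^N$, so convex programs over it take polynomial time. Apply Theorem 2.5 to $T=\mathbf EZ^{\otimes k}$ with accuracy $2^{-k}\epsilon$. ∎

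For the discrepancy finder, let $Y\sim D$ and $X\sim D'$, and put $S_j=\mathbf EA_j(X)$. Up to normalization, these are the tensors used for dimension reduction in [DKM26, Section 5]. Let $\epsilon$ be a small constant multiple of $\Delta$.

**Algorithm 2 (Discrepancy finder).**

1. For each $j\in[k]$, compute a symmetric estimate $\hat S_j$ with $|\hat S_j-S_j|\le\epsilon$.
2. View each $\hat S_j$ as a $d\times d^{j-1}$ matrix. Project the data onto the span $U$ of all left singular vectors with singular value greater than $\epsilon$.
3. For each power of two $1\le b\le O(L)$, build an empirical version of the family (6) for the pair $(X/b,Y/b)$. Apply Theorem 2.5 to the restriction of each $\hat S_j/(4b^j)$ to $U$, with accuracy $\epsilon$ and with its running time capped.
4. Among the vectors found, output the one that maximizes $\max_j|\hat S_j(v)|$.

*Proof of Theorem 1.2.* **Reduction to the tensors $S_j$.** As power series in $v$,

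$$\mathbf Ee^{v\cdot X}-\mathbf Ee^{v\cdot Y}=e^{\Lambda(v)}\sum_{j\ge1}S_j(v)/j!.$$

Along any unit direction, the first $k$ Taylor coefficients of $e^{\pm\Lambda}$ are $O(1)$. Hence

$$\mathrm{disc}(v)=\Theta\big(\max_{j\in[k]}|S_j(v)|\big)\quad\text{for every unit }v.\tag{13}$$

**Dimension reduction.** Since $D'\le D/\alpha$, we have $\|f(X)\|_p\le e\|f(Y)\|_{pL}$ for every $f$ and $p\ge1$. With Fact 2.1(b) and (7), this gives $\|w\cdot X\|_p=O(pL)$ for unit $w$, and $|S_j|=O(L^j)$.

The entries of $S_j$ are fixed polynomials in moments of order at most $k$, so Step 1 needs $\mathrm{poly}(d,L,1/\epsilon)$ samples. The subspace $U$ has dimension $n\le\mathrm{poly}(L/\epsilon)$. Replacing $v$ by $P_Uv$ in one slot at a time gives $|S_j(v)-S_j(P_Uv)|=O(\epsilon)$.

Projection preserves all our assumptions, and the Appell tensors of a marginal are restrictions of the original ones. From now on we work in $U$.

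**The coupling.** Let $\eta=(Ln)^{-4k^2}$. By Fact 2.1(a), there is $r=O(L+\log(1/\eta))$ such that of any two sets at distance $r$, one has $D$-measure at most $\alpha\eta$. If $D'(E)>\eta$, then $D(E)>\alpha\eta$, so the $r$-neighborhood $E^r$ has $D(E^r)\ge1-\eta$. Thus $D'(E)\le D(E^r)+\eta$ for every closed set $E$.

By Strassen's theorem [Str65], there is a coupling in which $Z=X-Y$ satisfies $\Pr[|Z|>r]\le\eta$. Since $\|Z\|_{4k^2}=O(L\sqrt n)$, Cauchy–Schwarz gives

$$\|Z\|_{2k^2}\le R:=O(L+\log n).$$

For strongly logconcave $D$, the same argument gives $R=O(\sqrt{L+\log n})$.

**The admissible family.** Let $\beta=\max(1,\max_{|w|=1}\|w\cdot X\|_k)$, and consider the run with $\beta\le b<2\beta$. Theorem 4.1 applies to $(X/b,Y/b)$. The resulting set $\mathcal K_j$ contains $S_j/b^j$ and the Frobenius unit ball.

For $m\ge1$, the support function of $\mathcal K_m$ at a symmetric tensor $B$ is $\sum_j\|B[A_j]\|_{k/m}$, where the Appell tensors are those of $Y/b$, evaluated at $X/b$. The term $j=0$ shows that this is at least $|B|$.

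The functions $|B[A_j]|^{k/m}$ with $|B|\le1$ form a family with at most $n^k$ parameters. They are Lipschitz in $B$ with constant $\mathrm{poly}(n)(1+|X|)^k$. By the standard covering bound, $\mathrm{poly}(n,L)$ samples, together with estimated cumulants, approximate the support function within $|B|/2$ uniformly in $B$.

The empirical family therefore satisfies $\frac12\mathcal K_m\subseteq\hat{\mathcal K}_m\subseteq\frac32\mathcal K_m$. So it is $(R,O(\log n)^{O(1)})$-admissible, and $\hat{\mathcal K}_j$ contains $\hat S_j/(4b^j)$. Each $\hat{\mathcal K}_m$ is a linear image of a product of explicit norm balls, so convex programs over it take polynomial time.

**Conclusion.** By Theorem 2.5, the output maximizes $\max_j|S_j(v)|$ up to additive error $O(\epsilon b^k)$. Since $k$ is even and $\mathrm{disc}^*\ge\Delta$,

$$b^k=O(1+\mathrm{disc}^*)=O(\mathrm{disc}^*/\Delta).$$

By (13) and the choice of $\epsilon$, the output has $\mathrm{disc}(v)=\Omega(\mathrm{disc}^*)$. The running time is $\mathrm{poly}(d,L,1/\Delta)+\exp\big(R(\log(n)/\Delta)^{O(1)}\big)$, which is within the stated bounds. ∎

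## 6 Computational Limits

### 6.1 Embedding Hypercontractive Norms

We construct a logconcave distribution that is almost Gaussian but has exponential tails in the directions of the rows of $A$.

*Proof of Theorem 1.4.* Let $a_i$ be the nonzero rows of $A$, and let $u_i=a_i/|a_i|$. For $r\ge1$, let $Z=\pm ru_i$, where the sign is uniform and $i$ has probability proportional to $|a_i|^k$. Then $\|v\cdot Z\|_k$ is proportional to $\|Av\|_k$. Its maximum $\beta$ over unit vectors lies in $[r/\sqrt n,r]$. By trying the powers of two $r\le\sqrt n$, we may assume $1/2\le\beta\le1$.

Let $K=\mathrm{conv}\{\pm u_i\}$, with gauge $\|\cdot\|_K$. Let $\lambda=C\log(Nn)$ for a large constant $C$. Let $D$ have density proportional to

$$\sup_z e^{-|x-z|^2/2-\lambda\|z\|_K}=e^{-|x|^2/2}f(x),\qquad f(x)=\sup_ze^{z\cdot x-|z|^2/2-\lambda\|z\|_K}\ge1.$$

This density is logconcave, because it is a partial supremum of a jointly logconcave function.

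Vitale's inequality [Vit96] states that $\mathbf E\sup_{z\in K'}e^{z\cdot g-|z|^2/2}\le\exp(\mathbf E\sup_{z\in K'}z\cdot g)$ for bounded $K'$. We apply it to each shell $s\le\|z\|_K\le s+1$ with $s\ge1$. For $\|z\|_K\le1$, we use the bound $1+\max_ie^{|u_i\cdot g|-\lambda}$. This gives

$$\mathbf Ef(g)\le1+2Ne^{1/2-\lambda}+\sum_{s\ge1}e^{(s+1)\sqrt{2\ln(2N)}-\lambda s}=1+o(1),$$

where $o(1)\to0$ as $C\to\infty$. Thus $D$ is within $o(1)$ of $N(0,I)$ in total variation.

For logconcave laws on the line, weak convergence implies convergence of moments [CS10]. So the first $k$ moments of $D$ in every direction are within $o(1)$ of the Gaussian ones. In particular, $D$ is $1/2$-isotropic.

Let $D'$ be the law of $g+Z$. Since $\|Z\|_K\le r$, we have $D'\le2e^{\lambda r}D$, and hence $L=O(\sqrt n\log(Nn))$. Both distributions can be sampled in polynomial time, with exponentially small error [LV06].

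If $v$ attains $\beta$, then $\mathbf E(v\cdot(g+Z))^k\ge\mathbf E(v\cdot g)^k+\beta^k$. So $\mathrm{disc}^*\ge2^{-k-1}$. Conversely, every unit $v$ satisfies $\mathrm{disc}(v)\le O(\|v\cdot Z\|_k)+o(1)$. Run the finder with $\Delta=2^{-k-1}$. For large $C$, its output has $\|v\cdot Z\|_k=\Omega(1)$, which is a constant-factor approximation. ∎

### 6.2 Hardness of Proper Weak Partial Learning

We use the following form of Håstad's theorem, due to Moshkovitz and Raz.

**Fact 6.1 ([Hås01, MR10]).** Fix $\gamma>0$. A 3SAT instance of size $n$ reduces in polynomial time to a system of $m=n^{1+o(1)}$ equations $\xi_{i_1}\xi_{i_2}\xi_{i_3}=b$ over $\{\pm1\}$, each on three distinct variables. If the instance is satisfiable, some assignment satisfies a $1-\gamma$ fraction of the equations. Otherwise, $|\mathbf E[b\,\xi_{i_1}\xi_{i_2}\xi_{i_3}]|\le\gamma$ for every assignment, where the expectation is over a random equation.

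*Proof of Theorem 1.5.* Let $d$ be the number of variables. Let $p_i\ge1/(3m)$ be the fraction of the $3m$ positions occupied by variable $i$. Draw $Y$ from the isotropic product Laplace distribution $D$, a random equation, and uniform signs $s_1,s_2,s_3$. Output

$$x=Y+10\sum_{j=1}^3s_j\,e_{i_j}/\sqrt{p_{i_j}},\qquad y=-b\,s_1s_2s_3.$$

The shift has $\ell_1$ norm $O(\sqrt m)$, so the law of $x$ has weight $\alpha=e^{-O(\sqrt m)}$ in $D$. The density ratios are explicit. We can therefore sample a partial learning problem with marginal $D$ whose labeled examples have this law.

*Completeness.* Given a good assignment $\xi$, let $v_i=\xi_i\sqrt{p_i}$. This is a unit vector. With probability at least $0.99$, we have $|v\cdot Y|<10$, and then $\mathrm{sign}(v\cdot x)$ is the majority of the three signs $s_j\xi_{i_j}$. For a satisfied equation, this majority equals $y$ unless all three signs agree. The error is at most $0.26+\gamma$.

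*Soundness.* Let $v$ be a unit vector, let $\theta\in\mathbb R$, and put $u_i=10v_i/\sqrt{p_i}$. Averaging over the signs gives, for $z>0$,

$$\big|\mathbf E[y\,e^{\mathrm iz(v\cdot x-\theta)}]\big|=\big|\mathbf Ee^{\mathrm iz\,v\cdot Y}\big|\cdot\Big|\mathbf E\Big[b\prod_{j=1}^3\sin(zu_{i_j})\Big]\Big|.$$

The first factor equals $\prod_i(1+z^2v_i^2/2)^{-1}\le(1+z^2/2)^{-1}$. The second is at most $\gamma$, by Fact 6.1 and multilinearity. It is also at most $z\sum_ip_i|u_i|\le10z$. Fourier inversion now gives

$$\big|\mathbf E[y\,\mathrm{sign}(v\cdot x-\theta)]\big|\le\frac2\pi\int_0^\infty\frac{\min(\gamma,10z)}{z(1+z^2/2)}\,dz=O(\gamma\log(1/\gamma)).$$

For small $\gamma$, every halfspace therefore has error greater than $1/2-c/2$.

We can thus decide satisfiability by running the learner and estimating the error of its output. Since $L=O(\sqrt m)$, this takes time $\mathrm{poly}(n)\,2^{O(m^{1-c/2})}=2^{o(n)}$, contradicting the hypothesis. ∎
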